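\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{An $\mathcal S$-procedure over a joint numerical range\\ without convexity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Sheu and Xia gave an $\mathcal S$-procedure for a quadratic function $F$ of two $n$-variate quadratics $f,g$ under $m$ linear constraints on $(f,g)$. It requires both $F$ and the joint numerical range of $(f,g)$ to be convex. We remove both assumptions. For $m=0$, we prove that every non-negative quadratic form in three quadratic functions is a sum of squares, in any number of variables. Hence one explicit SDP gives the infimum of $F(f,g)$ for all $F,f,g$. For general $m$, we prove that a certificate of degree $O(m)$, independent of $n$, always exists, and that linear growth in $m$ is necessary. When the range is convex, certificates of degree four give an exact test for any number of quadratics and constraints, with no constraint qualification, provided that the homogenized objective has at most one negative eigenvalue. We also determine exactly which inertias make the degree-four procedure lossless, with and without constraints, and with and without convexity of the range.
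\end{abstract}

\section{Introduction}

We study the problem
\[
{\rm (Po4)}\qquad
\begin{array}{rl}
v({\rm Po4})=\inf & F(z)=z^T\Theta z+\eta^Tz\\
{\rm s.t.} & z_1a+z_2b\le c,\\
& z\in\C=\{(f(x),g(x))\mid x\in\R^n\},
\end{array}
\]
where $a,b,c\in\R^m$ and $f,g$ are quadratic functions with quadratic parts $x^TPx$ and $x^TQx$. It was introduced by Nguyen, Sheu and Xia \cite{NSX}. Its instances include
\begin{itemize}
\item[(i)] quadratic programs with one quadratic inequality, equality or interval constraint;
\item[(ii)] the double well problem $\inf (f^2+g)$ and the quadric intersection problem (QSIC), $\inf(f^2+g^2)$;
\item[(iii)] problems with non-convex $F$, such as $\inf fg$ and $\inf(g-f^2)$, which \cite{NSX} does not solve.
\end{itemize}

The main theorem of \cite{NSX} assumes that
\begin{equation}\label{old}
\Theta\succeq0\qquad\text{and}\qquad \C\text{ is convex}.
\end{equation}
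It states that, for a given $\gamma$, the following are then equivalent:
\begin{itemize}
\item[$(\rm G_1)$] $F(z)\ge\gamma$ for all $z\in\C$ with $z_1a+z_2b\le c$;
\item[$(\rm G_2)$] there are $\alpha,\beta\in\R$ and $\mu\in\R^m_+$ such that, for all $(x,z)$,
\[F(z)-\gamma+\alpha(f(x)-z_1)+\beta(g(x)-z_2)+\mu^T(z_1a+z_2b-c)\ge0.\]
\end{itemize}
Examples in \cite{NSX} show that neither half of \eqref{old} can be dropped. A constraint qualification is also needed; see Example~\ref{ex:cq}.

The convexity of $\C$ has been characterized by Flores-Baz\'an and Opazo \cite{FO} and by Nguyen, Chu and Sheu \cite{NCS}. More recently, Wang, Sheu and Nguyen \cite{WSN} completed the theory of unsolvable systems of two quadratic (in)equalities. Xu and Pokutta \cite{XP} described the linear inequalities valid on the intersection of $\C$ with a simplicial cone, whether $\C$ is convex or not. Non-negative quadratics on a particular non-convex planar region were described in \cite{ZOY}. Zhu and Cartis \cite{ZC} proved exactness of sum of squares (SOS) certificates for several regularized quartics, among them a quadratic plus a multiple of $\|x\|^4$. Problems over a fixed number of quadratics can also be decided in polynomial time by algebraic methods \cite{GP}, but those methods do not produce multipliers.

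We allow the multipliers to be polynomials in $x$, and obtain the following results.
\begin{itemize}
\item If $m=0$, then $(\rm G_1)$ holds if and only if $F(f,g)-\gamma$ is SOS, with no assumption on $F,f,g$. The same holds for any quadratic form in three quadratics (Theorem~\ref{th:three}). This is an analogue of Hilbert's theorem on ternary quartics \cite{Hil} in which the number of quadratics is restricted and the number of variables is free.
\item With constraints and a convex range, $\Theta\succeq0$ can be weakened to a condition on one eigenvalue. Any number of quadratics is allowed, and no constraint qualification is needed (Theorem~\ref{th:one}).
\item The inertia conditions in these two theorems are sharp (Theorem~\ref{th:class}).
\item For \emph{every} instance of (Po4), $(\rm G_1)$ is equivalent to a polynomial identity of degree $O(m+1)$, and this order is optimal (Theorem~\ref{th:all}). The general bound of \cite{LPR} for such identities is a tower of exponentials in $n$, whereas ours does not depend on $n$.
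\end{itemize}
To our knowledge these results are new. Section 2 treats certificates of degree four, Section 3 treats the general case, and Section 4 gives the resulting SDPs.

\section{A new $\mathcal S$-procedure of degree four}

Let $\ff=(f_1,\dots,f_k)$ consist of polynomials of degree at most two, with range $\W=\ff(\R^n)$. Let $\Phi$ be a quadratic form on $\R^k$ with inertia $(r_+,r_-)$, that is, with $r_+$ positive and $r_-$ negative eigenvalues. Given linear forms $h_1,\dots,h_m$, put $\Pi=\{z\mid h_j(z)\ge0\ \forall j\}$. Problem (Po4) corresponds to
\begin{equation}\label{embed}
\ff=(f,g,1),\qquad
\Phi\sim\begin{pmatrix}\Theta&\eta/2\\ \eta^T/2&-\gamma\end{pmatrix},\qquad
h_j=c_jz_3-a_jz_1-b_jz_2 .
\end{equation}
Let $\Sigma_d$ be the closed convex cone of SOS polynomials of degree at most $d$. Every non-negative quadratic lies in $\Sigma_2$. Define
\[
\K=\Big\{\sigma_0+\sum_j\sigma_jh_j(\ff)+\sum_{i<j}\nu_{ij}h_i(\ff)h_j(\ff)\ \Big|\ \sigma_0\in\Sigma_4,\ \sigma_j\in\Sigma_2,\ \nu_{ij}\ge0\Big\}.
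\]
The use of products of constraints is standard; see, e.g., \cite{SZ}. We compare
\[
({\rm H_1})\quad \Phi\ge0\text{ on }\W\cap\Pi,\qquad\qquad ({\rm H_2})\quad \Phi(\ff)\in\K .
\]
Clearly $({\rm H_2})$ implies $({\rm H_1})$. A point $x$ is \emph{strictly feasible} if $h_j(\ff(x))>0$ for all $j$.

\begin{theorem}\label{th:three}
If $\operatorname{rank}\Phi\le3$ and $\Phi(\ff(x))\ge0$ for all $x\in\R^n$, then $\Phi(\ff)\in\Sigma_4$.
\end{theorem}

\begin{theorem}\label{th:one}
Suppose that $\W$ is convex, $\W\cap\Pi\ne\emptyset$ and $r_-\le1$. Then $({\rm H_1})$ holds if and only if
\[\Phi(\ff)+\epsilon(1+\|x\|^2)^2\in\K\qquad\text{for every }\epsilon>0.\]
If there is a strictly feasible point, then $({\rm H_1})$ and $({\rm H_2})$ are equivalent.
\end{theorem}

In \eqref{embed}, $\Theta\succeq0$ implies $r_-\le1$. Thus Theorem~\ref{th:one} covers every feasible instance satisfying \eqref{old}.

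\subsection{Preliminaries}

We use the following known facts. In (K1)--(K3), $A$ and $B$ are quadratic forms on $\R^n$.
\begin{itemize}
\item[(K1)] The range of $(A,B)$ is a convex cone \cite{Dines}.
\item[(K2)] If $n\ge3$ and $A,B$ have no common zero other than $0$, then some linear combination of them is positive definite \cite{Calabi}.
\item[(K3)] ($\mathcal S$-lemma) If $B>0$ somewhere and $B\ge0$ implies $A\ge0$, then $A-\lambda B\succeq0$ for some $\lambda\ge0$ \cite{PT}.
\item[(K4)] An irreducible real polynomial that changes sign divides every polynomial that vanishes on its real zeros \cite[Theorem 4.5.1]{BCR}. Consequently, a quadratic form vanishing on the zeros of an indefinite quadratic form is a multiple of it.
\item[(K5)] A real symmetric matrix polynomial in $t$ of degree at most $2d$ that is positive semidefinite on $\R$ equals $G(t)^TG(t)$ for a real matrix polynomial $G$ of degree at most $d$ \cite[Section 7]{CLR}. The case $d=1$ is in \cite{Cal}.
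\end{itemize}

\begin{lemma}\label{lem:pencil}
Let $A_0,A_1,A_2$ be quadratic functions of $x$, and let $A(t)=A_0+2tA_1+t^2A_2$.
\begin{itemize}
\item[(a)] If $A(t)\ge0$ for all $x$ and $t$, then $A(t)=\|u+tv\|^2$, where $u,v$ are vectors of affine functions of $x$.
\item[(b)] If $A(t)\ge0$ for all $x$ and all $t\ge0$, then $A(t)=\|u+tv\|^2+2t\sigma$ with such $u,v$ and with $\sigma\in\Sigma_2$.
\end{itemize}
In both cases $A_0A_2-(u^Tv)^2\in\Sigma_4$.
\end{lemma}

\begin{proof}
Part (a) is (K5) applied to the $(n+1)\times(n+1)$ matrix of $A(t)$. For (b), (K5) gives $A(s^2)=\|u+sw+s^2v\|^2$, and we average over $\pm s$. Finally, $A_0=\|u\|^2$ and $A_2=\|v\|^2$, so the last claim is Lagrange's identity.
\end{proof}

The next lemma splits $\{\Phi<0\}$ into two convex cones. This device was used for copositive matrices in \cite{Jar}.

\begin{lemma}\label{lem:prod}
Let $r_-\le1$, and let $\Phi\ge0$ on a convex cone $K$ with non-empty interior. Then $\Phi=S+\ell_1\ell_2$, where $S\succeq0$ and the linear forms $\ell_1,\ell_2$ are non-negative on $K$.
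\end{lemma}

\begin{proof}
We may assume $r_-=1$. Then $\{\Phi<0\}=U\cup(-U)$ for an open convex cone $U$. By separation, there are linear forms $\ell_1,\ell_2\ge0$ on $K$ with $\ell_1<0$ on $U$ and $\ell_2<0$ on $-U$. Their product is negative on $U\cup(-U)$ and positive on $\operatorname{int}K$. Apply (K3) and absorb $\lambda$ into $\ell_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:three}}

After homogenizing, we may assume that the $f_i$ are forms. Write $\Phi(\ff)$ as a signed sum of as few squares of quadratic forms as possible. We may then assume that $k\le3$, that $\Phi$ is non-singular, and that the $f_i$ are linearly independent. In particular, the cone $\operatorname{conv}\W$ has an interior point.

If $r_+r_-=0$, there is nothing to prove. For inertia $(1,1)$, (K1) and Lemma~\ref{lem:prod} give
\begin{equation}\label{prodsos}
\Phi(\ff)=S(\ff)+\ell_1(\ff)\ell_2(\ff),\qquad \ell_1(\ff),\ \ell_2(\ff)\in\Sigma_2,
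\end{equation}
which is SOS.

For inertia $(1,2)$, write $\Phi(\ff)=f_1^2-f_2^2-f_3^2$. The form $f_2$ vanishes on the zeros of $f_1$. By (K4) and independence, $f_1$ is semidefinite, say $f_1\ge0$. Then $(f_1+f_2)+2tf_3+t^2(f_1-f_2)\ge0$ for all $t$, and Lemma~\ref{lem:pencil}(a) gives the result.

It remains to treat inertia $(2,1)$. Since $\Sigma_4$ is closed, we may replace $\Phi$ by $\Phi+\epsilon\|z\|^2$ with $\epsilon>0$ small. Hence we assume that
\begin{equation}\label{strict}
\Phi(z)>0\quad\text{for all }z\in\operatorname{cl}\W\setminus\{0\}.
\end{equation}
For $e\in\R^3$ with $\Phi(e)<0$, let $\varphi_e$ be $\ff$ followed by the projection onto $\R^3/\R e$.

Suppose first that no $\varphi_e$ is onto. By (K1), for each such $e$ there is a non-zero linear form that vanishes at $e$ and is non-negative on $\W$. So $e$ is not interior to $\operatorname{conv}\W$. It follows that $\Phi\ge0$ on $\operatorname{conv}\W$, and Lemma~\ref{lem:prod} again gives \eqref{prodsos}.

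Now suppose that some $\varphi=\varphi_e$ is onto. Choose coordinates in which
\[\Phi=z_1^2+z_2^2-z_3^2,\qquad \varphi=(f_1,f_2).\]
Then $|f_3|\le\|\varphi\|$. We write $f_i(\cdot,\cdot)$ for the bilinear form of $f_i$, and define the \emph{rank} of a zero $\xi$ of $\varphi$ to be the rank of $\varphi(\xi,\cdot)$.

\medskip\noindent\textbf{Step 1: we may assume that $\varphi$ has a zero of rank two.}
Let $\xi$ be a zero of rank one. After a rotation of $(z_1,z_2)$, we have $f_2(\xi,\cdot)=0$ and $f_1(\xi,\cdot)\ne0$. The form $f_2$ is indefinite because $\varphi$ is onto. Its diagonal form shows that its non-singular zeros span $\R^n$. Choose one of them, $x$, with $f_1(\xi,x)\ne0$. For a suitable $s$, the point $\xi'=x+s\xi$ is a zero of $\varphi$. It has rank two, since
\[f_2(\xi',\cdot)\ne0,\qquad f_2(\xi',\xi)=0,\qquad f_1(\xi',\xi)\neq0.\]

If all zeros have rank zero, they form the common kernel $N$ of $f_1$ and $f_2$. Since $\varphi$ is onto, (K2) gives $\dim(\R^n/N)\le2$. The form $f_3$ is bounded, and hence constant, on each translate of $N$. So $\Phi(\ff)$ is a non-negative binary quartic, which is SOS.

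\medskip\noindent\textbf{Step 2: a factorization.}
Let $\xi$ be a zero of rank two. Then $\ff(\xi)=0$, and
\[\ff(\xi,x)=\lim_{s\downarrow0}\frac{\ff(\xi+sx)}{2s}\in\operatorname{cl}\W .\]
By \eqref{strict}, $\Phi$ is positive definite on the image of $\ff(\xi,\cdot)$, which is therefore a plane. Change coordinates again, preserving $\Phi$, so that this plane is $z_3=0$. Now $f_3(\xi,\cdot)=0$, and $y_i=f_i(\xi,x)$, $i=1,2$, are independent linear forms. Put $y=(y_1,y_2)$.

Replacing $x$ by $x+s\xi$ leaves $f_3$ unchanged and adds $2sy$ to $(f_1,f_2)$. Minimizing $\Phi(\ff)$ over $s$ gives
\[
(y_1f_2-y_2f_1)^2\ge f_3^2\,\|y\|^2 .
\]
The cubic $y_1f_2-y_2f_1$ is thus non-zero, and it has an irreducible factor $u$ of odd degree. By (K4), $u$ divides $f_3^2\|y\|^2$. Since $\|y\|^2$ is irreducible, $u$ divides $f_3$ and is linear. Hence
\[
f_3=uv,\qquad y_1f_2-y_2f_1=ud,\qquad d^2\ge v^2\|y\|^2,
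\]
with $v\ne0$ linear and $d$ quadratic. If $d$ were indefinite, (K4) would make both $vy_1$ and $vy_2$ multiples of $d$, which is impossible. Changing the signs of $u,v,d$ if necessary, we obtain
\begin{equation}\label{dv}
d\ge|v|\,\|y\|.
\end{equation}

\medskip\noindent\textbf{Step 3: the case $u\notin\operatorname{span}\{y_1,y_2\}$.}
On the subspace $y=0$, the product $ud$ vanishes identically and $u$ does not. So $d$ vanishes there. As $d\succeq0$, it depends on $y$ only, and by \eqref{dv} so does $v$. Write $d=y_1\rho_2-y_2\rho_1$ with $\rho=(\rho_1,\rho_2)$ linear in $y$. Then $y_1(f_2-u\rho_2)=y_2(f_1-u\rho_1)$, so $(f_1,f_2)=u\rho+wy$ for a linear form $w$. Therefore
\[\Phi(\ff)=\|u\rho+wy\|^2-u^2v^2.\]
For all $y\in\R^2$ and $t\in\R$ we have $\|\rho+ty\|^2\|y\|^2\ge d^2\ge v^2\|y\|^2$. By Lemma~\ref{lem:pencil}(a), $\|\rho+ty\|^2-v^2=\|U+tV\|^2$ with $U,V$ linear in $y$. Thus $\Phi(\ff)=\|uU+wV\|^2$.

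\medskip\noindent\textbf{Step 4: the case $u\in\operatorname{span}\{y_1,y_2\}$.}
After rotating $(z_1,z_2)$ and rescaling $u,v,d$ by positive factors, we have $u=y_2$. Then $y_1f_2=y_2(f_1+d)$, so there is a linear form $w$ with
\[f_1=y_1w-d,\qquad f_2=y_2w,\qquad f_3=y_2v.\]
We now argue as in Petersen's lemma \cite{Pet}. By \eqref{dv}, $\|y\|^2-s^2\ge0$ implies $2d-2sv\ge0$. By (K3) in the variables $(x,s)$, there is $\lambda\ge0$ with $2d-2sv-\lambda(\|y\|^2-s^2)\succeq0$. Here $\lambda>0$ because $v\ne0$. Taking $s=v/\lambda$ gives $2d-\lambda\|y\|^2-v^2/\lambda\in\Sigma_2$. Let $\sigma\in\Sigma_2$ be the sum of this form and $(\lambda y_1-w)^2/\lambda$, and put
\[A=\lambda y_2^2,\qquad B=\sigma+(v^2-w^2)/\lambda .\]
Then $A+B=-2f_1$ and $A(B-\sigma)=f_3^2-f_2^2$. Consequently,
\[4\Phi(\ff)=(A+B)^2-4A(B-\sigma)=(A-B)^2+4A\sigma\in\Sigma_4.\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:one}}

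Sufficiency follows by letting $\epsilon\downarrow0$. Assume $({\rm H_1})$. Let $\Lambda$ be a linear functional on polynomials of degree at most four with $\Lambda\ge0$ on $\K$. We show that $\Lambda(\Phi(\ff))\ge0$. Since $\Lambda\ge0$ on $\Sigma_4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Lambda(A^2)\le0\ \Longrightarrow\ \Lambda(AB)=0\qquad\text{for all quadratics }A,B.
\end{equation}

We first perform a facial reduction, in the sense of \cite{BW}. Consider the affine subspaces $E\subseteq\R^n$ such that $E$ contains $\ff^{-1}(\Pi)$, the set $\ff(E)$ is convex, and $\Lambda$ annihilates every polynomial of degree at most four that vanishes on $E$. The space $\R^n$ is one of them. Choose $E$ of least dimension. We claim that
\begin{equation}\label{ri}
\Pi\cap\operatorname{ri}\ff(E)\ne\emptyset .
\end{equation}
Otherwise, by \cite[Theorem 20.2]{Roc}, some hyperplane separates $\Pi$ from $\ff(E)$ and does not contain $\ff(E)$. It passes through $0$, because the cone $\Pi$ meets $\ff(E)$. By Farkas' lemma we get $\ell=\sum_j\mu_jh_j$, with $\mu\ge0$, such that $-\ell(\ff)$ is non-negative and not identically zero on $E$. Write $-\ell(\ff)=\sum_ip_i^2$ on $E$ with $p_i$ affine, and let $E'=\{x\in E\mid p_i(x)=0\ \forall i\}$.

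Then $\ff^{-1}(\Pi)\subseteq E'\subsetneq E$, and $\ff(E')=\ff(E)\cap\{\ell=0\}$ is convex. For every affine $p$,
\[\sum_i\Lambda\big((pp_i)^2\big)=-\Lambda\big(p^2\ell(\ff)\big)\le0 .\]
By \eqref{cs}, $\Lambda$ annihilates $p_i$ times any cubic. A polynomial of degree at most four that vanishes on $E'$ agrees on $E$ with a sum of such products. So $E'$ contradicts the choice of $E$, and \eqref{ri} holds.

Let $\ell$ be any linear form that is non-negative on $\W\cap\Pi$. By \eqref{ri} and the multiplier theorem for affine constraints \cite[Theorem 28.2]{Roc}, there is $\mu\ge0$ with $\ell-\sum_j\mu_jh_j\ge0$ on $\ff(E)$. Hence $\ell(\ff)=\sigma+\sum_j\mu_jh_j(\ff)$ on $E$, with $\sigma\in\Sigma_2$. The product of two such expressions lies in $\K$. Therefore
\begin{equation}\label{pairs}
\Lambda\big(\ell_1(\ff)\ell_2(\ff)\big)\ge0\qquad\text{whenever }\ell_1,\ell_2\ge0\text{ on }\W\cap\Pi .
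\end{equation}

Apply Lemma~\ref{lem:prod} to the convex cone generated by $\W\cap\Pi$, within its linear span $V$. On $\R^k$ this gives
\[\Phi=S+\ell_1\ell_2+\sum_ie_ie_i',\]
where $S\succeq0$, the forms $\ell_1,\ell_2$ are as in \eqref{pairs}, and $e_i,e_i'$ are linear with $e_i=0$ on $V$. By \eqref{pairs} for the pair $(e_i,-e_i)$ and by \eqref{cs}, $\Lambda(e_i(\ff)e_i'(\ff))=0$. Thus $\Lambda(\Phi(\ff))\ge0$.

By separation, $\Phi(\ff)\in\operatorname{cl}\K$. The polynomial $(1+\|x\|^2)^2$ has a positive definite Gram matrix, so it is interior to $\K$. This proves the first assertion.

If there is a strictly feasible point, all $h_j(\ff)$ are positive on some closed ball. The integral of an element of $\K$ over that ball then bounds all of its multipliers. So $\K$ is closed, which proves the second assertion.\qed

\begin{example}\label{ex:cq}
Let $f=x_1^2$, $g=x_1x_2$ and $F=z_2$, with the constraint $z_1\le0$. Then \eqref{old} holds and $v({\rm Po4})=0$. But $(\rm G_2)$ forces $\beta=1$ and $\alpha x_1^2+x_1x_2\ge\gamma$ on $\R^2$, which fails for every $\gamma$. On the other hand, for every $\epsilon>0$,
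\[x_1x_2+\epsilon=\frac{(x_1x_2+2\epsilon)^2}{4\epsilon}+\frac{x_2^2}{4\epsilon}\,(-f)\in\K .\]
\end{example}

\subsection{The inertia conditions cannot be weakened}

Call $\Phi$ \emph{lossless} for a class of data $(n,\ff,h_1,\dots,h_m)$ if $({\rm H_1})$ implies $({\rm H_2})$ for all data in the class that have a strictly feasible point.

\begin{theorem}\label{th:class}
A form $\Phi$ is lossless if and only if its inertia satisfies the corresponding condition below.
\begin{center}
\begin{tabular}{l|l|l}
 & $\W$ arbitrary & $\W$ convex\\ \hline
$m=0$ & $r_+r_-=0$ or $r_++r_-\le3$ & $r_+=0$, or $r_-\le1$, or $(r_+,r_-)=(1,2)$\\
$m$ arbitrary & $r_+r_-=0$ & $r_+=0$ or $r_-\le1$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
If $r_-=0$, then $\Phi(\ff)$ is SOS. If $r_+=0$, then $({\rm H_1})$ makes $\Phi(\ff)$ vanish near a strictly feasible point, and hence everywhere. The other positive cases follow from Theorems~\ref{th:three} and \ref{th:one}.

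A counterexample for a non-singular form $\Phi_0$ transfers to any $\Phi$ whose inertia is at least as large in both entries, because $\Phi_0$ is then equivalent to a restriction of $\Phi$. So it suffices to treat the minimal excluded inertias. This is done in Examples~\ref{ex:31}--\ref{ex:11}.
\end{proof}

\begin{example}[inertia $(3,1)$, $m=0$]\label{ex:31}
The quartic of Choi and Lam \cite{CL},
\[x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+1-4x_1x_2x_3=x_3^2(x_1^2+x_2^2-4)+(x_1x_2-2x_3)^2+1,\]
is non-negative and not SOS. The right side is $z_1z_2+z_3^2+z_4^2$ evaluated at four quadratics.
\end{example}

In the next two examples we find four forms $\ff$ such that $\Phi\ge0$ on $\operatorname{conv}\W$ and $\Phi(\ff)$ is not SOS. The map $\ff(x^1)+\dots+\ff(x^4)$, in four sets of variables, has the convex range $\operatorname{conv}\W$ by Carath\'eodory's theorem. It is still a counterexample, as we see by setting $x^2=x^3=x^4=0$.

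\begin{example}[inertia $(2,2)$, $m=0$, convex range]
For $x\in\R^5$, let
\begin{gather*}
X=x_1^2+x_2^2+x_3^2,\qquad Y=x_1^2-x_2^2,\qquad U=2x_1x_2+\sqrt{13/12}\,x_3^2,\\
S=x_4^2+x_5^2,\qquad D=x_4^2-x_5^2 .
\end{gather*}
Take $\ff=(X,S,U,D+2Y)$ and $\Phi=14z_1^2-2z_1z_2+2z_2^2-12z_3^2-z_4^2$. Put
\[G_\pm=(X\mp2Y)^2+12(X^2-Y^2-U^2).\]
Each $G_\pm$ is negative definite on $X=0$, so $\{X\ge0,\ G_\pm\ge0\}$ is a convex cone. It contains the values of $(X,Y,U)$ for $x_3=0$ and for $x_1=x_2=0$, and hence all sums of values. Also, $\Phi$ is concave in $D\in[-S,S]$ and equals $(S-X\mp2Y)^2+G_\pm$ at $D=\pm S$. Thus $\Phi\ge0$ on $\operatorname{conv}\W$.

With independent signs, $\Phi(\ff)$ vanishes at
\[(\sqrt3,\pm1,0,\pm\sqrt8,0),\quad(\pm1,\sqrt3,0,0,\pm\sqrt8),\quad(0,0,1,\pm1,0),\quad(0,0,1,0,\pm1).\]
A quadratic form vanishing at these points has no $x_1x_2$ term, and its diagonal entries satisfy
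\[3d_1+d_2+8d_4=d_1+3d_2+8d_5=d_3+d_4=d_3+d_5=0 .\]
Hence $d_1=d_2$. If $\Phi(\ff)$ were SOS, it would be a multiple of $X^2$ on the $(x_1,x_2)$-plane. But it equals $2X^2+8Y^2$ there.
\end{example}

\begin{example}[inertia $(1,3)$, $m=0$, convex range]
This example is modelled on the tridiagonal positive maps of Ha and Kye \cite{HK}. For $x\in\mathbb C^4=\R^8$, let
\[A=|x_1|^2+|x_2|^2+|x_4|^2,\quad B=2|x_1|^2+2|x_3|^2+|x_4|^2,\quad D=x_1\bar x_2+x_2\bar x_3+x_3\bar x_4 .\]
Take $\ff=(A,B,\operatorname{Re}D,\operatorname{Im}D)$ and $\Phi=z_1z_2-z_3^2-z_4^2$. For $\omega\in\mathbb C$ and $s=|\omega|^2$, the quantity $A+sB-2\operatorname{Re}(\bar\omega D)$ equals
\[
\frac{|(1+2s)x_1-\omega x_2|^2}{1+2s}+\frac{|(1+s)x_2-\omega(1+2s)x_3|^2}{(1+s)(1+2s)}+\frac{|(1+s)x_4-\bar\omega x_3|^2}{1+s}.
\]
So $\W$ lies in the convex cone $\{z_1,z_2\ge0,\ \Phi\ge0\}$. Moreover, $\Phi(\ff)$ vanishes at all complex multiples of
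\[x(\omega)=(\omega^2,\ \omega(1+2s),\ 1+s,\ \bar\omega).\]

A real quadratic form on $\mathbb C^4$ is a Hermitian form plus the real part of a complex quadratic form. If it vanishes at all these multiples, then both of the latter forms vanish at every $x(\omega)$. Group the products $x_ix_j$ and $x_i\bar x_j$ by their frequency in $\arg\omega$. Up to conjugation and a power of $\omega$, the groups with more than one member are
\begin{align*}
x_ix_j:&\quad\{1+s,\ (1+2s)^2\},\quad\{s,\ (1+s)(1+2s)\},\quad\{s(1+2s),\ (1+s)^2\};\\
x_i\bar x_j:&\quad\{s^2,\ s(1+2s)^2,\ (1+s)^2,\ s\},\quad\{1+s,\ 1+2s\},\\
&\quad\{s(1+2s),\ (1+s)(1+2s),\ 1+s\}.
\end{align*}
Each group is linearly independent, so the quadratic form is zero. Hence the non-zero quartic $\Phi(\ff)$ is not SOS.
\end{example}

\begin{example}[inertia $(1,2)$, convex range]
Let $\ff=(x_1,x_2,1)$ and $\Phi(\ff)=1-x_1^2-x_2^2$. Let the constraints describe a pentagon inscribed in the unit circle. Every term of a certificate must vanish at all five vertices. Each $\sigma_j$ with $j\ge1$ then vanishes at three non-collinear points, so it is zero. Each $h_ih_j$ is positive at some vertex, so $\nu_{ij}=0$. This leaves $\Phi(\ff)=\sigma_0$, which is impossible.
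\end{example}

\begin{example}[inertia $(1,1)$]\label{ex:11}
Let $\ff=(x,x^2,1)$ and $\Phi=(z_1-z_3)z_3$, with the constraints $x\ge0$ and $x^2-1\ge0$. All non-zero terms in a certificate for $x-1$ have positive leading coefficients, so they have degree at most one. Then $x-1=\sigma_0+\sigma_1x$ with non-negative constants $\sigma_0,\sigma_1$, which is impossible.
\end{example}

\section{A complete $\mathcal S$-procedure for (Po4)}

The last two examples are instances of (Po4), so degree four is not always enough. We now show that the degree required depends on $m$ only. In this section $h_j(z)=c_j-a_jz_1-b_jz_2$, the set $\Pi\subseteq\R^2$ is defined by these functions, and $H=F-\gamma$. Let $\mathcal T$ consist of all finite sums of terms
\[p(x)^2\prod_{j\in J}h_j(f(x),g(x)),\qquad p\in\R[x],\quad J\subseteq\{1,\dots,m\}.\]
A \emph{certificate of degree $d$} is an identity
\begin{equation}\label{cert}
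\tau_1\,H(f,g)=H(f,g)^{2e}+\tau_0,\qquad \tau_0,\tau_1\in\mathcal T,\quad e\in\{0,1,2,\dots\},
\end{equation}
in which every term on either side has degree at most $d$.

\begin{theorem}\label{th:all}
There is an absolute constant $\kappa$ such that, for all $n,m,f,g,F,a,b,c$ and $\gamma$, statement $(\rm G_1)$ holds if and only if there is a certificate of degree $\kappa(m+1)$. For every $m\ge3$, some instance satisfying $(\rm G_1)$ has no certificate of degree less than $m/2$.
\end{theorem}

The idea is to replace the $n$ variables $x$ by a bounded number of quadratics $y_1=f$, $y_2=g$, $y_3,\dots$. A \emph{relation} is an inequality $R(y)\ge0$, with $\deg R\le2$, such that $R(y(x))$ is SOS in $x$. An identity counts as two relations. Every affine inequality valid on $\C$ is a relation.

\begin{lemma}\label{lem:few}
There is an absolute constant $N$ with the following property. If $m\le4$ and $(\rm G_1)$ holds, then there are at most $N$ quadratics $y_i$ and at most $N$ relations such that every real vector $y$ that satisfies the relations and $(y_1,y_2)\in\Pi$ has $H(y_1,y_2)\ge0$.
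\end{lemma}

\begin{proof}
We may assume $\Pi\neq\emptyset$. A joint range contained in a line is a point, a closed half-line or a line, so at most four affine relations describe it. We therefore assume that $\C$ is not contained in a line.

\medskip\noindent\textbf{Case 1: $P,Q$ are linearly dependent.}
After changes of coordinates in $z$ and $x$, we have $x=(t,w)$, $f=t$ and
\[g=w^TQ'w+2(tu+v)^Tw+g_0(t).\]
The range of $g(t,\cdot)$ is $\R$ unless $Q'$ is semidefinite and $tu+v$ lies in the range of $Q'$. The set of these exceptional $t$ is empty, a single point $t_0$, or $\R$.

If it is empty, then $\C=\R^2$ and no relation is needed. If it is $\R$, completing the square gives a polynomial $\pi$ of degree at most two such that $\C$ is described by $z_2\ge\pi(z_1)$, by $z_2\le\pi(z_1)$, or by both. These inequalities are relations, because $g-\pi(f)$ is quadratic in $x$. If it is $\{t_0\}$, put $y_3=g(t_0,w)$ and write $g=y_3+(f-t_0)y_4$ with $y_4$ affine. This identity, together with at most two affine relations describing the range of $y_3$, forces $(y_1,y_2)\in\C$.

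\medskip
From now on $P,Q$ are independent. Then $\C$ is convex \cite[Theorem 4.16]{FO}, and it has an interior point.

\medskip\noindent\textbf{Case 2: $\Pi\cap\operatorname{int}\C=\emptyset$.}
Choose a non-constant affine function $\ell$ with $\ell\ge0$ on $\C$ and $\ell\le0$ on $\Pi$. Write $\ell(f,g)=\sum_ip_i^2$ with $p_i$ affine. If the minimum $\delta$ of this quadratic is positive, the relation $\ell\ge\delta$ excludes all of $\Pi$.

Otherwise, let $\rho$ be an affine projection onto $E=\{x\mid p_i(x)=0\ \forall i\}$, and put $y_3=f\circ\rho$ and $y_4=g\circ\rho$. Then $f-y_3=\sum_ip_iu_i$ and $g-y_4=\sum_ip_iv_i$ with $u_i,v_i$ affine. Put $y_5=\sum_i(u_i^2+v_i^2)$. By Lagrange's identity,
\[\ell(y_1,y_2)\ge0,\qquad \ell(y_1,y_2)\,y_5\ge(y_1-y_3)^2+(y_2-y_4)^2\]
are relations. On $\Pi$ they force $(y_1,y_2)=(y_3,y_4)$. The range of $(y_3,y_4)$ lies in a line, so four more relations force $(y_1,y_2)\in\C$.

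\medskip\noindent\textbf{Case 3: $\Pi\cap\operatorname{int}\C\ne\emptyset$.}
The set $\Omega=\Pi\cap\operatorname{cl}\C$ is the closure of $\Pi\cap\C$, so $H\ge0$ on $\Omega$. Whenever $\{h_j=0\}$ is a line meeting $\operatorname{int}\C$, take supporting half-planes of $\C$ at the endpoints, if any, of its intersection with $\operatorname{cl}\C$. These are at most eight affine relations. They define a polyhedron $D\supseteq\operatorname{cl}\C$ that agrees with $\operatorname{cl}\C$ on each of these lines. All the other $h_j$ are non-negative on $\operatorname{cl}\C$. We claim:
\begin{equation}\label{dich}
\text{a convex set $U$ disjoint from $\Omega$ is disjoint from $\operatorname{cl}\C$ or from $D\cap\Pi$.}
\end{equation}
Indeed, suppose that $u\in U\cap\operatorname{cl}\C$ and $v\in U\cap D\cap\Pi$. Then $u\notin\Pi$. Let $w$ be the first point of $\Pi$ on the segment from $u$ to $v$. Some $j$ has $h_j(u)<0=h_j(w)$. Since $w\in D$, we get $w\in\operatorname{cl}\C$. So $w\in U\cap\Omega$, a contradiction.

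If $\Pi$ has no interior, it lies in one of the above lines. Then $D\cap\Pi=\Omega$ and we are done. Otherwise $\Omega$ has an interior point, so the homogenization of $H$ has $r_-\le1$ or has inertia $(1,2)$.

If $r_-\le1$, then $\{H<0\}$ is a union of at most two open convex sets. By \eqref{dich}, each of them either misses $D\cap\Pi$ or is excluded by one further affine relation.

If the inertia is $(1,2)$, write $H=l_0^2-l_1^2-l_2^2$ with affine functions $l_i$ that have no common zero. Then $l_0\ne0$ on the convex set $\Omega$, and we may assume $l_0>0$ there. So
\[\ell_\theta=l_0+l_1\cos\theta+l_2\sin\theta\ge0\quad\text{on }\Omega\quad\text{for all }\theta .\]
By \eqref{dich}, each $\ell_\theta$ is non-negative on $D\cap\Pi$ or on $\C$. The polyhedron $D\cap\Pi$ is defined by at most twelve inequalities, so it is generated by boundedly many points and directions. For each generator, the angles $\theta$ at which it violates $\ell_\theta\ge0$ form an arc, possibly empty or the whole circle. Hence the angles at which $\ell_\theta\ge0$ fails on $D\cap\Pi$ are covered by boundedly many closed arcs, each of length at most $\pi$, on which $\ell_\theta\ge0$ holds on $\C$.

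On such an arc $[\theta_1,\theta_2]$, put $\omega=e^{i\theta_1/2}+te^{i\theta_2/2}$ and define affine functions $A_i(z)$ by
\[|\omega|^2l_0+\operatorname{Re}(\omega^2)l_1+\operatorname{Im}(\omega^2)l_2=A_0+2tA_1+t^2A_2 .\]
As $t$ runs over $[0,\infty)$, this gives a positive multiple of each $\ell_\theta$ with $\theta\in[\theta_1,\theta_2)$. Apply Lemma~\ref{lem:pencil}(b) to the $A_i(f,g)$, and introduce the quadratic $y'=u^Tv$. Then
\[A_0\ge0,\qquad A_2\ge0,\qquad A_0A_2\ge y'^2,\qquad A_1\ge y'\]
are relations. They imply $\ell_\theta(y_1,y_2)\ge0$ on the whole arc. All the relations together thus give $\ell_\theta(y_1,y_2)\ge0$ for every $\theta$, and hence $H(y_1,y_2)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
At a feasible point with $H<0$, the left side of \eqref{cert} is non-positive and the right side is positive. So a certificate implies $(\rm G_1)$.

Conversely, assume $(\rm G_1)$, and first let $m\le4$. We use Stengle's Positivstellensatz \cite{Ste} with uniform degree bounds \cite{LPR}. It says that if finitely many polynomial inequalities $R_i\ge0$ imply $H\ge0$, then $\tau_1H=H^{2e}+\tau_0$, where $\tau_0,\tau_1$ are sums of squares times products of the $R_i$. The degrees of all terms are bounded in terms of the number of variables and the number and degrees of the given polynomials.

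Apply this in the variables $y$ to the system of Lemma~\ref{lem:few}, and substitute $y=y(x)$. Every relation becomes SOS. We obtain a certificate whose degree is at most an absolute constant $\kappa$.

For general $m$, let $s_1<\dots<s_r$ be the first coordinates of the vertices of $\Pi$, so that $r\le m$. The lines $z_1=s_i$ cut the plane into $r+1$ closed slabs. The part of $\Pi$ in a slab is defined by at most four inequalities chosen among the $h_j\ge0$ and those of the slab. Indeed, it has at most four edges if it has an interior point, and an irredundant description of any other planar polyhedron has at most four inequalities. So each part has a certificate of degree $\kappa$.

We join these certificates by the standard rule for case distinctions; see \cite{LPR}. Suppose that
\[H^{2e}+A=-\ell B,\qquad H^{2e'}+A'=\ell B',\]
where $\ell=z_1-s_i$ and $A,B,A',B'$ are sums of squares times products of $-H$ and of the remaining constraints. Multiplying the two identities gives
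\[H^{2(e+e')}+\big(H^{2e}A'+H^{2e'}A+AA'+\ell^2BB'\big)=0 .\]
This is a certificate that no longer uses $\pm\ell$ as a constraint, and the two degrees add. Eliminating $s_1,\dots,s_r$ in turn gives a certificate of degree $\kappa(r+1)$.

For the lower bound, take $f=x_1$, $g=x_2$ and $H=1-x_1^2-x_2^2$, and let $\Pi$ be an $m$-gon inscribed in the unit circle. Suppose that there is a certificate of degree $d<m/2$, and choose one with $e$ least. Evaluation at a vertex shows that $e\ge1$. Hence each term $p^2\prod_{j\in J}h_j$ of $\tau_0$ vanishes at all vertices. Then $p$ has at least $m-2|J|>2\deg p$ zeros on the circle, and $H$ divides $p$ by B\'ezout's theorem. So $H^2$ divides $\tau_0$, and \eqref{cert} shows that $H$ divides $\tau_1$. The same argument now applies to the terms of $\tau_1$. Dividing \eqref{cert} by $H^2$ contradicts the choice of $e$.
\end{proof}

\section{Solving (Po4) and applications}

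\subsection{Computing the optimal value}

Let $\K$ be the cone for the data \eqref{embed}. Over the linear functionals $\Lambda$ on polynomials of degree at most four, consider
\begin{equation}\label{sdp}
v_{\rm SDP}=\inf\{\Lambda(F(f,g))\mid\Lambda(1)=1,\ \Lambda\ge0\text{ on }\K\}.
\end{equation}
This is the moment relaxation of order two \cite{Las}, with the products of constraints added. It has one semidefinite block of order $\binom{n+2}{2}$, $m$ blocks of order $n+1$, and $\binom m2$ scalar inequalities. It is written down directly from the data.

\begin{theorem}\label{th:value}
Let {\rm (Po4)} be feasible. Then $v_{\rm SDP}=v({\rm Po4})$ in each of the following cases:
\begin{itemize}
\item[(a)] $m=0$, and $F,f,g$ are arbitrary;
\item[(b)] $\C$ is convex and $\Theta\succeq0$;
\item[(c)] $\C$ is convex, $\det\Theta<0$, and $v({\rm Po4})\le-\frac14\eta^T\Theta^{-1}\eta$.
\end{itemize}
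In case {\rm(a)}, $v({\rm Po4})=\sup\{\gamma\mid F(f,g)-\gamma\in\Sigma_4\}$, and the supremum is attained when it is finite.
\end{theorem}

\begin{proof}
Evaluation at feasible points gives $v_{\rm SDP}\le v({\rm Po4})$. So we may assume that $\gamma=v({\rm Po4})$ is finite. In case (a), Theorem~\ref{th:three} gives $F(f,g)-\gamma\in\Sigma_4$. In cases (b) and (c), the matrix in \eqref{embed} has $r_-\le1$; for (c), take the Schur complement of $\Theta$. Theorem~\ref{th:one} then gives $F(f,g)-\gamma\in\operatorname{cl}\K$. In every case $v_{\rm SDP}\ge\gamma$.
\end{proof}

The inequality in (c) holds as soon as one feasible value of $F$ is at most the saddle value of $F$. For example, when $\C$ is convex, \eqref{sdp} minimizes $fg$ under any linear constraints on $(f,g)$ that admit a point with $fg\le0$.

\subsection{Problem (QSIC) and fractional problems}

In \cite{NSX}, (QSIC) is solved by two different methods, according to whether $P,Q$ are independent. Theorem~\ref{th:value}(a) covers both cases with one SDP. It also covers the unconstrained problems $\inf fg$ and $\inf(g-f^2)$, and both counterexamples in \cite[Section 2]{NSX}.

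Theorem~\ref{th:three} does not require the third quadratic to be constant. Let $\ff=(f_1,f_2,f_3)$ be arbitrary, and let $\Phi,\Psi$ be ternary quadratic forms with $\Psi(\ff)\ge0$ and $\Psi(\ff)\not\equiv0$. The set where $\Psi(\ff)>0$ is dense, so
\[
\inf_{\Psi(\ff(x))>0}\frac{\Phi(\ff(x))}{\Psi(\ff(x))}=\sup\{\gamma\mid\Phi(\ff)-\gamma\Psi(\ff)\in\Sigma_4\}.
\]
For instance, the best constant in $f_1^2+f_2^2\ge\gamma f_3^2$, or in $f_1f_2\ge\gamma f_3^2$, is the value of one SDP. No definiteness assumption on the $f_i$ is needed.

\section{Conclusion and Discussion}

With polynomial multipliers, the $\mathcal S$-procedure for (Po4) needs neither convexity assumption. Degree four is enough when there are no constraints. In general the degree is linear in $m$ and independent of $n$. Theorem~\ref{th:class} gives the exact limits, in terms of inertia, of the degree-four procedure for any number of quadratics.

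The SDP \eqref{sdp} is larger than the one in \cite{NSX}, which remains preferable when \eqref{old} and a constraint qualification hold. The constant $\kappa$ in Theorem~\ref{th:all} comes from a general degree bound, and we have not estimated it. That theorem is therefore a structural result and not yet a practical method. We also do not know whether a degree bound independent of $n$ holds for every fixed number of quadratics.

\end{document}
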